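# Near-optimal LP warm starts for a linearly varying constraint matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program with $m$ constraints, $n$ variables and constraint matrix $A+\lambda D$ is to be solved for $p$ values of $\lambda$. Derval, Miftari, Ernst and Louveaux evaluate and certify one basis on these values in $O(m^\omega+pm^2+pmn)$ operations, and repeat their preprocessing whenever the basis changes. We reduce the cost for one basis to $\hat O(nm^{\omega-1}+p)$, where $\hat O$ hides a factor $m^{o(1)}\log(2p)$. For $n=O(m)$, we prove that this is optimal up to the hidden factor. We also remove the repeated preprocessing: a sweep of all the values that makes $K$ pivots costs $\hat O(nm^{\omega-1}+Kmn+p)$, re-solves included. Finally, we give low-rank versions of these bounds and replace the certified radius of optimality by the exact one. The algorithms are deterministic, use exact arithmetic, and need no genericity or nondegeneracy assumption.

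## 1 Introduction

A yield, a capacity or an efficiency in a linear program is often known only within a range. The usual response is to solve the program on a fine grid of values, reusing each optimal basis for as long as possible. When the parameter enters the constraint matrix, this has two costs: the optimality conditions are tested at every value, and the basis matrix is decomposed again after every re-solve. This paper shows that both can essentially be removed.

The problem is
$$\mathcal P(\lambda)\equiv\min\{c^\top x:\ (A+\lambda D)x=b,\ x\ge0\},$$
with $A,D\in\mathbb R^{m\times n}$, $m\le n$, and optimal value $o^*(\lambda)$. The parameter ranges over a sorted array $\Lambda=\{\lambda_1<\dots<\lambda_p\}$. A *basis* is a list $B$ of $m$ columns such that $P_B(\lambda)=A_B+\lambda D_B$ is invertible for some $\lambda$. The other columns form $N$. The basic solution, its value, the dual solution and the reduced costs are
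$$x_B=P_B^{-1}b,\qquad o_B=c_B^\top x_B,\qquad y^\top=c_B^\top P_B^{-1},\qquad r=c_N^\top-y^\top(A_N+\lambda D_N).$$
We call $B$ *optimal at* $\lambda$ if it passes the three tests of Derval et al. (2025): $P_B(\lambda)$ is invertible, $x_B(\lambda)\ge0$ and $r(\lambda)\ge0$. Then $o^*(\lambda)=o_B(\lambda)$. The set of values of $\Lambda$ at which $B$ is optimal is denoted by $\Lambda_B$.

Costs count exact arithmetic operations and comparisons, and $\omega$ is the exponent of matrix multiplication. The symbol $\tilde O$ hides powers of the logarithm of the degree or matrix order involved. The symbol $\hat O$ hides $m^{o(1)}\log(2p)$.

### 1.1 Related work

Zuidwijk (2005) describes $o_B$ and the range of optimality of $B$ through the eigenvalues of $O(n)$ matrices, at a cost of $O(nm^\omega)$. The closest work is that of Derval et al. (2025). They decompose $A_B^{-1}D_B$ once and then spend $O(m^2+mn)$ per value. They also give low-rank and Krylov variants, and a lower estimate of the radius of optimality. Istace et al. (2026) and Boveroux et al. (2026) study other questions on the same model: the behavior of the optimal solutions, and optimization over $\lambda$. Pivoting over rational functions goes back to asymptotic linear programming (Jeroslow 1973, Lamond 1989).

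Our treatment of the grid uses Sylvester's tridiagonal form of Sturm's theorem (see Ghys and Ranicki 2016). Divide and conquer on Sturm sequences is known for real-rooted polynomials (Ben-Or and Tiwari 1990). Refining many roots together by multipoint evaluation is also known (see Kobel and Sagraloff 2013). Pan (2002) approximates all the roots of any polynomial in nearly linear time, with a cost that depends on the precision. Our bound depends only on the degree and on $p$.

Our treatment of pivots builds on dynamic Frobenius forms. Frandsen and Sankowski (2011) handle a rank-one update in randomized time $\tilde O(sm^2)$, where $s\le m$ is the number of invariant factors. For $s=1$, Karczmarz and Sankowski (2023) maintain the similarity transformation explicitly and read matrix powers from it. In the same case, van den Brand et al. (2026) show that the transformation changes by a structured factor, an idea that we follow. We cannot assume $s=1$, because $A_B^{-1}D_B$ has at least $m-\operatorname{rank}D_B$ invariant factors. We therefore prove the update lemma that we need.

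### 1.2 Our contribution

The main result is Theorem 1, which Table 1 compares with the earlier bounds.

**Table 1.** Cost of the certified values $o^*(\lambda)$, up to the factor hidden in $\hat O$. The sweep makes $K$ pivots in $K'\le K$ re-solves, and each pivot is charged $mn$.

| Method | One basis | Whole sweep |
|---|---|---|
| Zuidwijk (2005) | $nm^\omega+pmn$ | $(K'+1)nm^\omega+Kmn+pmn$ |
| Derval et al. (2025) | $m^\omega+pmn$ | $(K'+1)m^\omega+Kmn+pmn$ |
| Theorem 1 | $nm^{\omega-1}+p$ | $nm^{\omega-1}+Kmn+p$ |
| Lower bound (Section 6) | $m^\omega+p$ | |

For example, with $n=2m$ and $p=m^2$, the cost for one basis drops from $m^4$ to $m^{\omega+o(1)}$. Fast multipoint evaluation alone would leave a term $pn$ and one decomposition per re-solve. Two further steps remove these terms.

- Section 2 finds $\Lambda_B$ in time logarithmic in $p$, without evaluating the conditions at every value.
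- Section 3 carries the conditions through a pivot, for all $\lambda$ at once, in $\tilde O(mn)$ operations. Up to logarithms, this is the cost of one dense pivot at a single value of $\lambda$.

Section 4 treats low-rank perturbations, Section 5 computes the exact radius of optimality, and Section 6 proves the lower bound.

## 2 Polynomial certificates and optimality on a grid

This section writes the three tests as sign conditions on polynomials and decides them on all of $\Lambda$ at once.

The following operations on polynomials of degree at most $d$ cost $\tilde O(d)$ (von zur Gathen and Gerhard 2013): product, division, extended gcd with all the Euclidean quotients, square-free factorization, Taylor shift, evaluation at $d$ points, and reduction modulo polynomials of total degree $d$.

### 2.1 The certificate of a basis

Fix $\sigma$ such that $P_B(\sigma)$ is invertible, and let $\chi(\lambda)=\det P_B(\lambda)/\det P_B(\sigma)$. The *certificate* of $B$ consists of $\chi$, of $\chi o_B$, and of the $n$ *numerators* $\chi x_i$ ($i\in B$) and $\chi r_j$ ($j\in N$).

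**Lemma 1.** *The members of the certificate are polynomials of degree at most $\operatorname{rank}D_B+1$.*

*Proof.* Up to a constant factor, each is the determinant of $P_B$, of $P_B$ with one column replaced by $b$, or of one of
$$\begin{pmatrix}P_B&b\\-c_B^\top&0\end{pmatrix},\qquad\begin{pmatrix}P_B&(A+\lambda D)e_j\\c_B^\top&c_j\end{pmatrix}.$$
In each of these matrices, the coefficient of $\lambda$ has rank at most $\operatorname{rank}D_B+1$. This rank bounds the degree of the determinant. ∎

### 2.2 Signs on a sorted array

A *run* is a set of consecutive elements of $\Lambda$, stored by its first and last indices.

**Lemma 2.** *Let $f\ne0$ be a real polynomial of degree at most $d$. In $O(d^{1+o(1)}\log(2p))$ operations, one can partition $\Lambda$ into at most $2d+2$ runs on which $\operatorname{sign}f\in\{-1,0,1\}$ is constant, and compute these signs.*

Appendix A contains the proof. Plain bisection would cost $d^2\log p$, since there may be $d$ roots and one Sturm count costs $d$. The proof computes $d$ Sturm counts together in $d^{1+o(1)}$ operations.

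**Proposition 1.** *Given a certificate of degree at most $d$, the maximal runs of $\Lambda_B$ can be listed in $O(nd^{1+o(1)}\log(2p))$ operations. At any $p'$ values of $\Lambda_B$, computing $o^*$ costs $\tilde O(d+p')$ and computing $x_B$ costs $\tilde O(m(d+p'))$.*

*Proof.* The basis fails at $\lambda$ exactly when $\chi(\lambda)=0$ or $(\chi g)(\lambda)<0$ for some numerator $g$. Apply Lemma 2 to $\chi$ and to the nonzero products $\chi g$. This writes $\Lambda\setminus\Lambda_B$ as a union of $O(nd)$ runs. Sort their end indices by radix sort, in $O(nd\log(2p))$ operations, and scan them to obtain the complement. The last claim follows from multipoint evaluation in groups of $d$ points. ∎

## 3 The Frobenius decomposition and changes of basis

This section describes a decomposition of $P_B$ that yields the certificate and can be updated after a pivot.

### 3.1 Frobenius matrices and fast maps

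A *Frobenius matrix* of order $d$ is the matrix, in the monomial bases, of multiplication by $z$ on
$$\mathbb R[z]/(f_1)\oplus\dots\oplus\mathbb R[z]/(f_s),\qquad f_1\mid f_2\mid\dots\mid f_s,$$
where the $f_k$ are monic of total degree $d$. We identify vectors with tuples of residues $(x_1,\dots,x_s)$. For any square matrix $E$ of order $d$, Storjohann (2001) computes an invertible $S$ such that $S^{-1}ES$ is a Frobenius matrix, deterministically in $d^{\omega+o(1)}$ operations.

A linear map between spaces of dimension $O(d)$ is *fast* if it is given by a program of $\tilde O(d)$ additions and multiplications by precomputed constants. Multiplication by a fixed polynomial, reduction modulo fixed polynomials and Taylor shifts are fast. Sums and products of a bounded number of fast maps are fast. So is the transpose of a fast map, whose program is obtained by reversal (see Bostan et al. 2003).

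In the next three lemmas, $F$ is a Frobenius matrix of order $d$, and $u,v,w\in\mathbb R^d$ are arbitrary.

**Lemma 3.** *Let $G=F+uw^\top$. In $\tilde O(d)$ operations, one can compute $\det(I-tG)$ and fast programs for*
$$x\mapsto(v^\top G^ix)_{0\le i\le2d}\qquad\text{and}\qquad q\mapsto q(G)v\quad(\deg q\le2d).$$

**Lemma 4.** *Let $h\in\mathbb R$ be such that $I+hF$ is invertible. In $\tilde O(d)$ operations, one can compute a Frobenius matrix $F'$ and fast programs for $(I+hF)^{-1}$, $W$ and $W^{-1}$, where $W^{-1}F(I+hF)^{-1}W=F'$.*

**Lemma 5.** *In $\tilde O(d^2)$ operations, one can compute a Frobenius matrix $F'$ and fast programs for $W$ and $W^{-1}$, where $W^{-1}(F+uw^\top)W=F'$.*

The three proofs are deferred to Appendix A.

### 3.2 Pivoting for all values at once

A *decomposition* of $B$ consists of a number $\sigma$, a Frobenius matrix $F$ and invertible matrices $L,S$ such that
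$$LP_B(\lambda)S=I+(\lambda-\sigma)F.\tag{1}$$
We store $L$, $S$, $LA$ and $LD$ explicitly. An *exchange* replaces the column in position $i$ of $B$ by a column $j$, in such a way that the result $B'$ is a basis.

**Proposition 2.** *If $A_B$ is invertible, a decomposition of $B$ can be computed in $\hat O(nm^{\omega-1})$ operations. Given a decomposition of any basis $B$, each of the following tasks costs $\tilde O(mn)$:*

1. *computing the certificate of $B$;*
2. *solving a system with $P_B(\lambda)$ or its transpose, at any $\lambda$ where it is invertible;*
3. *computing a decomposition of $B'$ after an exchange;*
4. *finding an exchange that raises $\operatorname{rank}P_B(\lambda^*)$ by one, if $P_B(\lambda^*)$ is singular and $A+\lambda^*D$ has rank $m$.*

*Proof.* Initially, take $\sigma=0$, a Frobenius matrix $F=S^{-1}A_B^{-1}D_BS$, and $L=S^{-1}A_B^{-1}$. Forming $LA$ and $LD$ takes $O(n/m)$ square matrix products. Below, $t=\lambda-\sigma$.

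*Tasks 1 and 2.* By (1),
$$\chi=\det(I+tF),\qquad P_B(\lambda)^{-1}=S(I+tF)^{-1}L.$$
With Lemma 4, this gives the solves in $O(m^2)$ operations.

Next, form $Lb$ and $c_B^\top S$. Each of $x_i$, $o_B$ and $r_j$ is obtained from at most two expressions $v^\top(I+tF)^{-1}v'$, where $v^\top$ is $c_B^\top S$ or a row of $S$, and $v'$ is $Lb$ or a column of $LA$ or $LD$. Lemma 3 expands such an expression to order $m+1$ in $\tilde O(m)$ operations. By Lemma 1, multiplying the expansion of $x_i$, $o_B$ or $r_j$ by $\chi$ and truncating gives the required polynomial in $t$. A Taylor shift expresses it in $\lambda$.

The same computation gives, in $\tilde O(m)$ operations, any one of the polynomials
$$\chi\,e_i^\top P_B(\lambda)^{-1}(A+\lambda D)e_j=\det P_{B'}(\lambda)/\det P_B(\sigma),\tag{2}$$
where the equality is Cramer's rule.

*Task 3.* The polynomials $\chi$ and (2) are nonzero and have degree at most $m$. Hence we find $\sigma'\in\{0,\dots,2m\}$ at which neither vanishes. With $h=\sigma'-\sigma$,
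$$I+(\lambda-\sigma)F=(I+hF)\big(I+(\lambda-\sigma')F(I+hF)^{-1}\big).$$
By Lemma 4, replacing $L$ by $W^{-1}(I+hF)^{-1}L$ and $S$ by $SW$ moves the decomposition to $\sigma'$. We may thus assume that $P_{B'}(\sigma)$ is invertible.

Only column $i$ changes. With $w^\top=e_i^\top S$, and with vectors $g,g'$ read from $LA$ and $LD$, we have
$$LP_{B'}(\lambda)S=(I+gw^\top)+t(F+g'w^\top).$$
The first term is invertible, and its inverse $I-gw^\top/(1+w^\top g)$ is fast. Multiplying on the left by this inverse gives
$$I+t(F+g'w^\top-g\tilde w^\top),\qquad\tilde w^\top=\frac{w^\top(F+g'w^\top)}{1+w^\top g}.$$
Two applications of Lemma 5 restore the form (1). In total, a bounded number of fast maps is applied to the $O(n)$ columns of $L$, $LA$ and $LD$ and to the rows of $S$. The results are stored explicitly, so the cost does not grow from one exchange to the next.

*Task 4.* The number $z^*=-1/(\lambda^*-\sigma)$ is an eigenvalue of $F$, hence a root of $f_s$. The linear form $\eta^\top x=x_s(z^*)$ satisfies $\eta^\top F=z^*\eta^\top$. Thus $\eta^\top L$ is a nonzero left null vector of $P_B(\lambda^*)$. By the rank assumption, we find $j$ with $\eta^\top L(A+\lambda^*D)e_j\ne0$. This column lies outside the range of $P_B(\lambda^*)$.

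Consequently, $u(\lambda)=P_B(\lambda)^{-1}(A+\lambda D)e_j$ has a pole at $\lambda^*$. Taylor shifts of the polynomials (2) reveal a coordinate $i$ whose pole has the largest order $e\ge1$. The limit $\xi$ of $(\lambda-\lambda^*)^eu(\lambda)$ satisfies $P_B(\lambda^*)\xi=0$ and $\xi_i\ne0$. Column $i$ therefore depends on the others at $\lambda^*$, and replacing it by column $j$ raises the rank by one. Since $u_i\not\equiv0$, (2) shows that $B'$ is a basis. ∎

### 3.3 The warm-starting algorithm

We follow the *sweep* of Derval et al. (2025). It starts from a basis $B_0$ with $A_{B_0}$ invertible and visits the nonnegative values of $\Lambda$ in increasing order. The current basis is kept while it is optimal. At the first value where it fails, $\mathcal P(\lambda)$ is re-solved from that basis, and the sweep continues. The negative values are treated symmetrically, again from $B_0$.

If $P_B(\lambda)$ is singular, the re-solve begins with $m-\operatorname{rank}P_B(\lambda)$ exchanges given by task 4. No repair can use fewer. The re-solve then pivots to an optimal basis. We allow any finite pivoting method that can start from an arbitrary invertible basis matrix and selects each pivot with $O(1)$ solves and $O(mn)$ other operations. Examples are the criss-cross method (Terlaky 1985), and a dual phase with modified costs followed by a primal phase, both with Bland's rule. Let $K$ be the total number of exchanges, repairs included.

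**Theorem 1.** *Let $A,D,b,c$ be arbitrary real data.*

*(a) For any basis $B$ with $A_B$ invertible, the set $\Lambda_B$ and the values of $o^*$ on it can be computed in*
$$\hat O(nm^{\omega-1}+p)$$
*operations.*

*(b) Suppose that $\mathcal P(\lambda)$ has an optimal basis for every $\lambda\in\Lambda$. Then the sweep computes $o^*$ on all of $\Lambda$, with a partition of $\Lambda$ into runs and an optimal basis for each run, in*
$$\hat O(nm^{\omega-1}+Kmn+p)$$
*operations, including the re-solves.*

*In both cases, listing the optimal basic solutions adds $\hat O(pm)$ operations.*

*Proof.* For (a), compute a decomposition and the certificate by Proposition 2, and apply Proposition 1 with $d=m+1$.

For (b), compute a decomposition of $B_0$ and update it at each exchange. The hypothesis implies that $A+\lambda D$ has rank $m$ on $\Lambda$. By Proposition 2, selecting and performing one exchange costs $\tilde O(mn)$, and no basis matrix is factorized again.

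Every re-solve makes at least one exchange, so at most $K+1$ certificates are needed. For each of them, Propositions 1 and 2 give the runs of $\Lambda_B$ in $\hat O(mn)$ operations. These runs identify the next value at which $B$ fails. We evaluate $o_B$ only at the $p'$ values visited before that failure, at a cost of $\tilde O(m+p')$. The solutions cost $\tilde O(m^2+mp')$. The numbers $p'$ add up to $p$, which gives the bounds. ∎

The term $nm^{\omega-1}$ in (a) can be reduced when $p<m$. Given $L$, $S$ and $F$, Lemma 4 and two square matrix products yield the $p$ primal and dual solutions. Two products of format $p\times m\times n$ then yield the reduced costs. The total is $\hat O(m^\omega+mnp^{\omega-2})$. Up to the hidden factor, the cost for one basis therefore never exceeds the earlier bound.

## 4 Perturbations of low rank

This section lowers the costs when the perturbation has low rank and a solver supplies the solves. Let $\tau$ be the cost of one solve with the initial basis matrix or its transpose. For a factorization $UV^\top$ with $\rho$ columns, $1\le\rho\le m$, let $\mathrm{nz}$ be the total number of nonzeros of $A$, $D$ and $V$.

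The low-rank method of Derval et al. (2025) spends $O(m\rho+\mathrm{nz})$ operations on each certified value, and $2\rho$ solves on each new basis. Part (a) below removes the first cost. Part (b) removes both when $D$ itself has low rank.

**Theorem 2.** *(a) If $A_B$ is invertible and $D_B=UV^\top$, the task of Theorem 1(a) costs*
$$\hat O\big(\rho(\tau+\mathrm{nz}+n)+\rho^\omega+p\big).$$

*(b) In the setting of Theorem 1(b), let $D=UV^\top$, and suppose that no re-solve starts from a singular basis matrix. Let an external solver perform the re-solves. It reports the tableau row (with its right-hand side) and column of each pivot, and the final basic solution and reduced costs. Then the work outside the solver is*
$$\hat O\big(\rho(\tau+\mathrm{nz})+n\rho^{\omega-1}+Kn\rho+p\big).$$

*Proof.* (a) Take $\sigma=0$. The polynomial $\chi=\det(I+\lambda V^\top A_B^{-1}U)$ needs $\rho$ solves, $\rho$ products with $V^\top$ and one Frobenius form of order $\rho$. The Taylor coefficients of $x_B$ and $y$ satisfy
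$$x^{(k+1)}=-A_B^{-1}D_Bx^{(k)},\qquad y^{(k+1)}=-A_B^{-\top}D_B^\top y^{(k)}.$$
Hence $x_B$, $o_B$ and $r$ can be expanded to order $\rho+1$ in $O(\rho(\tau+\mathrm{nz}+n))$ operations. By Lemma 1, truncated products with $\chi$ give the certificate. Proposition 1 applies with $d=\rho+1$.

(b) Append $b$ as a last column of $A$, with a zero column in $D$, a zero row in $V$ and a zero cost. Let $T(\lambda)=P_B(\lambda)^{-1}(A+\lambda D)$ be the tableau. Its last column is $x_B$, and the row $c^\top-c_B^\top T$ contains $r$ and $-o_B$. Let $V_B$ consist of the rows of $V$ indexed by $B$. At the current value $\sigma$, put
$$\hat U=P_B(\sigma)^{-1}U,\qquad C=V_B^\top\hat U,\qquad R=V^\top-V_B^\top T(\sigma).$$
With $t=\lambda-\sigma$, we have $T(\lambda)=(I+t\hat UV_B^\top)^{-1}(T(\sigma)+t\hat UV^\top)$. Therefore
$$T(\lambda)=T(\sigma)+t\hat U(I+tC)^{-1}R,\qquad\chi=\det(I+tC).\tag{3}$$

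We store a Frobenius matrix $F=S^{-1}CS$, together with $\hat US$ and $S^{-1}R$. The initialization at $\sigma=0$ takes $O(\rho)$ solves and sparse products, and $\hat O(n\rho^{\omega-1})$ further operations. Given $x_B(\sigma)$ and $r(\sigma)$, formula (3) and Lemma 3 yield the certificate in $\tilde O(n\rho)$ operations.

Moving $\sigma$ by $h$, to the value of the next re-solve, replaces $(\hat U,C,R)$ by
$$\big(\hat U(I+hC)^{-1},\ C(I+hC)^{-1},\ (I+hC)^{-1}R\big).$$
For a pivot in position $(i,j)$, put $u=T(\sigma)e_j$, $w^\top=e_i^\top T(\sigma)/u_i$ and $\ell^\top=e_i^\top\hat U/u_i$. The tableau becomes $T(\sigma)-(u-e_i)w^\top$, and substitution in the definitions gives
$$\hat U'=\hat U-(u-e_i)\ell^\top,\qquad C'=C+(Re_j)\ell^\top,\qquad R'=R-(Re_j)w^\top.$$
Both sets of formulas keep their form in the stored coordinates. By Lemmas 4 and 5, each update costs $\tilde O(n\rho)$, including the return to a Frobenius matrix. The count in the proof of Theorem 1(b) completes the proof. ∎

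## 5 Exact radius of optimality

This section replaces the grid by an interval. For $B$ optimal at $0$, let
$$\Delta^+_{\rm ex}=\sup\{t\ge0:\ B\text{ is optimal at every }\lambda\in[0,t)\}.$$
The negative direction is obtained by changing the sign of $D$.

Theorem 2 of Derval et al. (2025) gives a lower estimate of $\Delta^+_{\rm ex}$ from a first-order expansion. The gap can be infinite. For the constraints $x_1=1$, $x_2=\lambda x_1$, $x_3=\lambda x_2$, the only basis gives $x=(1,\lambda,\lambda^2)$, so $\Delta^+_{\rm ex}=\infty$. The third coordinate has zero value, zero derivative and a nonzero remainder, so their estimate is $0$.

**Theorem 3.** *Let $B$ be optimal at $0$, with a given certificate of degree at most $d$ and $\chi(0)=1$. After $\tilde O(nd)$ operations, each question "is $\Delta^+_{\rm ex}>t$?", for $t\ge0$, can be answered exactly in $O(nd)$ operations.*

*Proof.* Discard the numerators that vanish identically. If the lowest nonzero coefficient of a numerator is negative, then $\Delta^+_{\rm ex}=0$. Otherwise, $\chi$ and all the remaining numerators are positive just to the right of $0$. Then $\Delta^+_{\rm ex}$ is the least positive number that is a root of $\chi$ or a root of odd multiplicity of a numerator. It is infinite if there is no such number.

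Square-free factorization gives at most $n+1$ square-free polynomials with exactly these positive roots. Compute the quotients of their Sturm sequences. For each polynomial, the quotients have total degree at most $d$. Horner's rule and the three-term recurrence thus evaluate its whole Sturm sequence at a point in $O(d)$ operations. This counts its roots in $(0,t]$. ∎

With the certificate of Theorem 2(a), bisection determines the radius within a given range at a cost of $O(n\rho)$ per binary digit. In comparison, the first-order estimate costs $O(n\rho^2+\rho\,\mathrm{nz})$ in the worst case, although it is cheaper when its Krylov subspaces are small.

The objective can be controlled in the same way. Adding the two numerators $\epsilon\chi\pm(\chi o_B-o_B(0)\chi)$ gives the exact radius on which $B$ is optimal and $|o^*(\lambda)-o^*(0)|\le\epsilon$.

## 6 A matching lower bound

This section shows that the term $m^\omega$ is necessary, even for one value of $\lambda$ and with $A_B^{-1}$ known in advance. The model is the algebraic computation tree, with real constants, the four arithmetic operations and sign tests. For fixed dimensions, our algorithms and the Hessenberg method of Derval et al. (with Gaussian elimination in place of reflections) unfold into such trees.

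We use a theorem of Andrews (2022, Section 3). Let $X$ be a $k\times k$ matrix of variables over a field of characteristic zero. Every division-free circuit that computes a nonzero polynomial multiple of $\det X$ has $\Omega(\underline R(k))$ multiplication gates, where $\underline R(k)$ is the border rank of $k\times k$ matrix multiplication. Moreover, $\underline R(k)\ge k^\omega$ (Bini 1980). The passage from a decision problem to a multiple of its boundary equation is a standard argument (see Bürgisser 2004).

**Theorem 4.** *For every $m\ge3$, there are fixed $A,b,c$ with $n=m$, whose basis $B$ is optimal and nondegenerate at $0$, with the following property. Every algebraic computation tree that decides, on input $D$, whether $B$ is optimal at $1$ has depth $\Omega(m^\omega)$. The same holds for deciding whether $\Delta^+_{\rm ex}>1$.*

*Proof.* Let $k=m-1$, let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and set
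$$M(X)=\begin{pmatrix}0&\mathbf 1^\top\\\mathbf 1&X\end{pmatrix},\quad X_0=I-\tfrac1k\mathbf 1\mathbf 1^\top,\quad A=M(X_0-\tfrac12I),\quad b=e_1,\quad c=0.$$
We restrict the inputs to $D=M(X)-A$.

For $X=X_0$, we have $P_B(\lambda)=M(X_0-sI)$ with $s=(1-\lambda)/2$. This matrix acts as $1-s$ on $\{0\}\times\mathbf 1^\perp$. It has determinant $-k$ on the invariant plane spanned by $e_1$ and $(0,\mathbf 1)$. It is thus invertible for $\lambda\in[0,2]$, and $x_B(\lambda)=(s,1,\dots,1)^\top/k$.

By compactness, there is an open neighborhood $\mathcal V$ of $X_0$ such that, for $X\in\mathcal V$ and on $[0,2]$, the matrix $P_B$ is invertible, $x_2,\dots,x_m$ are positive and $x_1$ has a negative derivative. On $\mathcal V$, both questions therefore have the answer yes when
$$x_1(1)=\det X/\det M(X)$$
is positive, and no when it is negative. We have $\det X_0=0$, and $\partial\det X/\partial X_{11}=1/k$ at $X_0$. Shrink $\mathcal V$ so that this derivative does not vanish on it.

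Consider a tree of depth $\ell$. Along each path taken by some input, represent every computed value by a numerator and a denominator in $\mathbb R[X]$. This uses at most three multiplications per node. The denominators do not vanish at the inputs that take the path. Let $\Pi$ be the product, over all these paths, of the tested numerators that are not the zero polynomial.

Suppose that $X_1\in\mathcal V$ satisfies $\det X_1=0$ and $\Pi(X_1)\ne0$. Then all inputs near $X_1$ take the same path. This is impossible, because $\det X$ takes both signs near $X_1$. Hence $\Pi$ vanishes on $\mathcal V\cap\{\det X=0\}$.

Near $X_0$, this set is the graph of $X_{11}$ as a rational function of the other entries, over an open set. Substituting this function into $\Pi$ thus gives zero identically. By Gauss's lemma, the irreducible polynomial $\det X$ divides $\Pi$, and hence one of the nonzero tested numerators. That numerator is computed with at most $3\ell$ multiplications. Andrews's theorem gives $\ell=\Omega(k^\omega)$. ∎

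Appending zero columns with positive costs extends the theorem to every $n\ge m$. Writing $p$ objective values takes $\Omega(p)$ steps. Theorem 1(a) is therefore optimal for $n=O(m)$, up to the factor $m^{o(1)}\log(2p)$, whatever the value of $\omega$.

## 7 Conclusion

Up to the hidden factor, solving $\mathcal P(\lambda)$ on a grid costs one initial decomposition, one dense tableau update per pivot and one operation per value. For a single basis and $n=O(m)$, the cost matches an unconditional lower bound. The same certificates give the exact radius of optimality, also for degenerate bases.

These are bounds on exact arithmetic operations. We make no claim about bit complexity or floating-point stability, and we report no experiments. We also do not bound $K$, which depends on the instance and on the pivoting method. A numerically stable version of Proposition 2 remains to be found.

## Appendix A Proofs

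### Proof of Lemma 2

**Inertia.** Let $q_1,\dots,q_k$ be nonconstant polynomials of total degree at most $d$. Let $J(\lambda)$ be the symmetric tridiagonal matrix with diagonal entries $q_i(\lambda)$ and adjacent entries $1$. For an interval $\mathcal I$ of indices, let $\Gamma_{\mathcal I}(\lambda)$ be the determinant of the corresponding principal submatrix, and $\nu_{\mathcal I}(\lambda)$ its number of negative eigenvalues. Put $\Gamma_\emptyset=1$ and $\nu_\emptyset=0$.

The three-term recurrence shows that $\Gamma_{\mathcal I}$ is nonzero, of degree $\sum_{i\in\mathcal I}\deg q_i$. It is computed in $\tilde O(d)$ operations by a balanced product of $2\times2$ matrices. We use three facts.

1. The function $\nu_{\mathcal I}$ is constant on every real interval that contains no root of $\Gamma_{\mathcal I}$.
2. Deleting one index lowers the number of negative eigenvalues by $0$ or $1$, by Cauchy interlacing.
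3. Let $\mathcal I'$ be $\mathcal I$ without its first index. If $\Gamma_{\mathcal I}(\lambda)\ne0$, its sign is $(-1)^{\nu_{\mathcal I}(\lambda)}$. Otherwise, strict interlacing for unreduced tridiagonal matrices gives $\Gamma_{\mathcal I'}(\lambda)\ne0$ and $\nu_{\mathcal I}(\lambda)=\nu_{\mathcal I'}(\lambda)$. In both cases, the values of $\Gamma_{\mathcal I}$ and $\Gamma_{\mathcal I'}$ determine the parity of $\nu_{\mathcal I}$.

Let $\mathsf T(d)\ge d$ bound the cost of computing $\nu_{[1,k]}$ at up to $d$ sorted points, for any such sequence $q_1,\dots,q_k$.

**From inertia to runs.** A constant $f$ needs no work. Otherwise, let $f_0$ be its square-free part and $f_1=f_0'$. Write the Sturm sequence as $f_{i-1}=q_if_i-f_{i+1}$, with $f_k$ a nonzero constant and $f_{k+1}=0$. The quotients are nonconstant, have total degree at most $d$, and cost $\tilde O(d)$. The recurrence gives $f_i=f_k\Gamma_{[i+1,k]}$.

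By facts 2 and 3, $\nu_{[1,k]}(\lambda)$ is the number of sign changes in $f_0(\lambda),\dots,f_k(\lambda)$, with zeros omitted. By Sturm's theorem, $\nu_{[1,k]}(\alpha)-\nu_{[1,k]}(\alpha')$ is the number of distinct roots of $f$ in $(\alpha,\alpha']$. Since $f_0$ is square-free, this also holds when an endpoint is a root.

Mark the index $1$ and every index $i$ such that $(\lambda_{i-1},\lambda_i]$ contains a root. To find these indices, bisect all the index ranges that contain a root simultaneously. There are $O(\log(2p))$ rounds, each with at most $d$ ranges. The cost is
$$\tilde O(d)+O(\log(2p))\,\mathsf T(d).\tag{4}$$
Take each marked index as a run, and each maximal sequence of unmarked indices as a run. There are at most $2d+2$ runs. Each is a single point or has no root of $f$ in its convex hull. Evaluating $f$ at one point per run gives the signs. It remains to prove that $\mathsf T(d)=d^{1+o(1)}$.

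**From runs of smaller degree to inertia.** Fix an integer $\beta\ge2$. For $d\le\beta$, the three-term recurrence and facts 2 and 3 give $\mathsf T(d)=O(\beta d)$.

For $d>\beta$, put $d'=\lfloor d/\beta\rfloor$. Split $[1,k]$ greedily as
$$\mathcal I_1,\ j_1,\ \mathcal I_2,\ j_2,\ \dots,\ \mathcal I_e,$$
where each $\mathcal I_l$ is a maximal, possibly empty, interval of total degree at most $d'$, and each $j_l$ is a single index. Every pair $(\mathcal I_l,j_l)$ has total degree greater than $d/\beta$, so $e\le\beta$.

For each $l$, apply the procedure of (4) to $\Gamma_{\mathcal I_l}$, of degree at most $d'$, and to the at most $d$ given points. By fact 1, $\nu_{\mathcal I_l}$ is constant on each of the at most $2d'+2\le4d'$ resulting runs. Computing it at one point per run costs at most $4\mathsf T(d')$. We then know every $\nu_{\mathcal I_l}$ at all the points.

Let $\mathcal J_l$ be the prefix of $[1,k]$ that ends with $\mathcal I_l$. Deleting $j_l$ splits the matrix of $\mathcal J_{l+1}$ into a direct sum. By fact 2,
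$$\nu_{\mathcal J_{l+1}}-\nu_{\mathcal J_l}-\nu_{\mathcal I_{l+1}}\in\{0,1\}.$$
The parity of $\nu_{\mathcal J_{l+1}}$ decides between the two cases. By fact 3, it is found at all the points by computing and evaluating two determinants, in $\tilde O(d)$ operations. Proceeding through $l=1,\dots,e-1$ gives $\nu_{[1,k]}$.

Hence, for an absolute constant $\gamma$,
$$\frac{\mathsf T(d)}d\le\gamma\log d\cdot\frac{\mathsf T(d')}{d'}+\gamma\beta\log^\gamma d.$$
For an initial degree $d\ge2$, use $\beta=\lceil2^{\sqrt{\log_2d}}\rceil$ at all levels. The recursion has depth at most $\sqrt{\log_2d}$. Therefore $\mathsf T(d)\le d\cdot2^{O(\sqrt{\log d}\,\log\log d)}=d^{1+o(1)}$. ∎

### Proof of Lemma 3

The map $q\mapsto q(F)v=(qv_k\bmod f_k)_k$ is fast: reduce $q$ modulo all the $f_k$, and then multiply. Its transpose $x\mapsto(x^\top F^iv)_i$ is therefore fast.

On each block $\mathbb R[z]/(f_k)$, consider the bilinear form that sends two residues to the coefficient of $z^{\deg f_k-1}$ in their reduced product. Let $H$ be the block diagonal matrix of these forms. It is symmetric, and
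$$F^\top H=HF.\tag{5}$$
Each block is a Hankel matrix with ones on the antidiagonal and zeros above it. On each block, $H$ and $H^{-1}$ thus amount to a reversal and a truncated product of power series, so they are fast. By (5), $v^\top F^ix=(Hx)^\top F^iH^{-1}v$. It follows that
$$\langle x,x'\rangle=x^\top(I-tF)^{-1}x'\bmod t^{2d+1}$$
is fast in either argument when the other is fixed.

The determinant lemma and the Sherman–Morrison formula give, modulo $t^{2d+1}$,
$$\det(I-tG)=\det(I-tF)\,(1-t\langle w,u\rangle),$$
$$x^\top(I-tG)^{-1}x'=\langle x,x'\rangle+\frac{t\langle x,u\rangle\langle w,x'\rangle}{1-t\langle w,u\rangle}.$$
Here $\det(I-tF)$ is the reversal of $\prod_kf_k$. The second expression is fast in either argument. Fixing $x=v$ gives the first map of the lemma. Fixing $x'=v$ and transposing gives the second. All the constants in these programs are computed in $\tilde O(d)$ operations. ∎

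### Proof of Lemma 4

Consider a block $\mathbb R[z]/(f_k)$ of dimension $e$. The residue $1+hz$ is invertible, and multiplication by its inverse is fast. The matrix $F(I+hF)^{-1}$ acts as multiplication by $\zeta=z/(1+hz)$.

The elements
$$\zeta^i(1+hz)^{e-1}=z^i(1+hz)^{e-1-i},\qquad0\le i<e,$$
form a basis, since their lowest terms are the monomials $z^i$. In this basis, multiplication by $\zeta$ is the companion matrix of the minimal polynomial $f_k'$ of $\zeta$.

The change of basis is $q\mapsto(1+hz)^{e-1}q(z/(1+hz))$. It consists of a reversal, a Taylor shift by $h$ and a second reversal, so it and its inverse are fast. Computing the last column of the companion matrix gives $f_k'$.

Finally, the ring homomorphism $\mathbb R[z]/(f_{k+1})\to\mathbb R[z]/(f_k)$ sends $\zeta$ to $\zeta$. Hence $f_k'\mid f_{k+1}'$, and the new blocks form a Frobenius matrix. ∎

### Proof of Lemma 5

We first show how to factor out a Krylov subspace $\mathcal K(F,a)=\operatorname{span}\{F^ia:i\ge0\}$.

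**Lemma 6.** *Let $F$ be a Frobenius matrix of order $d$, and let $a\in\mathbb R^d$. In $\tilde O(d^2)$ operations, one can compute a Frobenius matrix $F_0$ and fast maps $\phi,\psi$ such that*
$$\phi F=F_0\phi,\qquad\phi\psi=I,\qquad\ker\phi=\mathcal K(F,a).$$

*Proof.* We use a gcd device known from Smith form algorithms (Storjohann and Mulders 1998). For polynomials $g,g'$ and $f\ne0$, some $\gamma\in\{0,\dots,\deg f\}$ satisfies
$$\gcd(g+\gamma g',f)=\gcd(g,g',f).\tag{6}$$
Indeed, after dividing the three polynomials by their gcd, each irreducible factor of $f$ divides $g+\gamma g'$ for at most one $\gamma$. We find a suitable $\gamma$ by trying all the candidates.

Put $\delta_k=\gcd(a_k,f_k)$ and $\kappa_k=f_{k+1}/f_k$. The substitutions
$$x_{k+1}\leftarrow x_{k+1}+\gamma\kappa_kx_k\qquad\text{and}\qquad x_k\leftarrow x_k+\gamma x_{k+1}$$
are well defined on residues, are invertible, and commute with $F$. Each costs $\tilde O(\deg f_{k+1})$. We transform $a$ in two passes, always choosing $\gamma$ by (6).

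The first pass applies the first substitution for $k=1,\dots,s-1$. Afterwards, $\delta_{k+1}$ divides $\gcd(\kappa_ka_k,f_{k+1})=\kappa_k\delta_k$.

The second pass applies the second substitution for $k=s-1,\dots,1$. The new gcds are $\delta_s'=\delta_s$ and $\delta_k'=\gcd(\delta_k,\delta_{k+1}')$. Since $\delta_{k+1}'\mid\delta_{k+1}\mid\kappa_k\delta_k$, we obtain
$$\delta_k'\mid\delta_{k+1}'\mid\gcd(\kappa_k\delta_k,\kappa_k\delta_{k+1}')=\kappa_k\delta_k'.$$

Together, the two passes form a fast map with a fast inverse. Finding it costs $\tilde O(\sum_k(\deg f_k)^2)\le\tilde O(d^2)$. After composing with this map, we may assume that
$$\delta_k\mid\delta_{k+1}\quad\text{and}\quad\varepsilon_k\mid\varepsilon_{k+1},\qquad\text{where }\varepsilon_k=f_k/\delta_k.$$

Set $g_1=\delta_1$ and $g_{k+1}=\varepsilon_k\delta_{k+1}$. Then $g_k\mid f_k$ and $g_k\mid g_{k+1}$. Let $F_0$ be the Frobenius matrix of the $g_k$, with empty blocks dropped. Choose $\beta_k$ with $\beta_ka_k\equiv\delta_k\pmod{f_k}$, and define the polynomial $\theta_k=\beta_ka_{k+1}/\delta_k$. Since $g_{k+1}$ divides $\varepsilon_ka_{k+1}$,
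$$\theta_kf_k\equiv0\qquad\text{and}\qquad\theta_ka_k\equiv a_{k+1}\pmod{g_{k+1}}.$$
Define
$$\phi(x)_1=x_1\bmod g_1,\qquad\phi(x)_{k+1}=(x_{k+1}-\theta_kx_k)\bmod g_{k+1}.$$
The first congruence shows that $\phi$ is well defined on residues, so $\phi F=F_0\phi$. The second shows that $\phi(a)=0$. A right inverse $x=\psi(\xi)$ is given by
$$x_1=\xi_1,\qquad x_{k+1}=(\xi_{k+1}+\theta_kx_k)\bmod g_{k+1}.$$
Both maps are fast.

The kernel of $\phi$ has dimension $d-\sum_k\deg g_k=\deg\varepsilon_s$, and it contains $\mathcal K(F,a)$. The minimal polynomial of $a$ is $\operatorname{lcm}_k\varepsilon_k=\varepsilon_s$, so the two spaces are equal. ∎

We now prove Lemma 5. Let $G=F+uw^\top$. We may assume that $w\ne0$.

**Step 1: the subspace on which nothing changes.** Let
$$Y=\{x:\ w^\top F^ix=0\text{ for all }i\ge0\}.$$
This is the largest $F$-invariant subspace of $w^\perp$. Since $F$ and $G$ agree on $w^\perp$, it is also the largest $G$-invariant subspace of $w^\perp$.

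Apply Lemma 6 to $F$ and $H^{-1}w$, with $H$ as in (5). Let $H_0$ be the matrix of (5) for the resulting $F_0$. Define the fast maps
$$\iota=H^{-1}\phi^\top H_0,\qquad\iota^-=H_0^{-1}\psi^\top H.$$
Then $\iota^-\iota=I$, and (5) gives $F\iota=\iota F_0$. The range of $\iota$ is the orthogonal complement of $\ker(\phi H^{-1})=\mathcal K(F^\top,w)$, which is $Y$. Hence $G\iota=\iota F_0$.

**Step 2: a generator modulo $Y$.** Let $\mu=\det(zI-G)$. Let $h$ be the monic least common denominator of the entries of $w^\top(zI-G)^{-1}$, so that $h\mid\mu$. Define the polynomial
$$\mathcal N(x)=h\,w^\top(zI-G)^{-1}x=h\sum_{i\ge0}(w^\top G^ix)\,z^{-i-1}.$$
Its degree is less than $\deg h$, and $\ker\mathcal N=Y$. The identity $(zI-G)^{-1}G=z(zI-G)^{-1}-I$ gives
$$\mathcal N(Gx)\equiv z\,\mathcal N(x)\pmod h.$$

Lemma 3 yields $\mu$ and the $d$ polynomials $\mu\,w^\top(zI-G)^{-1}e_j$. Dividing $\mu$ by its gcd with all of them gives $h$, in $\tilde O(d^2)$ operations in total. Only the first $\deg h$ terms of the series are needed to compute $\mathcal N(x)$, so $\mathcal N$ is fast.

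By the minimality of $h$, the polynomials $h,\mathcal N(e_1),\dots,\mathcal N(e_d)$ have gcd $1$. With $d$ successive extended gcds and back-substitution modulo $h$, we find polynomials $\alpha_j$ of degree less than $\deg h$ such that $\sum_j\alpha_j\mathcal N(e_j)\equiv1\pmod h$. Lemma 3 then gives $v=\sum_j\alpha_j(G)e_j$. This costs $\tilde O(d^2)$. For every polynomial $q$,
$$\mathcal N(q(G)v)\equiv q\pmod h.\tag{7}$$

**Step 3: $G$ as a quotient of a Frobenius matrix.** Let $\hat F$ be $F_0$ followed by the block $\mathbb R[z]/(\mu)$. The matrix $F_0$ represents a restriction of $G$, so its polynomials divide $\mu$. Hence $\hat F$ is a Frobenius matrix, of order at most $2d$. Define the fast maps
$$\pi(\xi,q)=\iota\xi+q(G)v,\qquad\pi^-(x)=\big(\iota^-(x-q_x(G)v),\ q_x\big),\quad\text{where }q_x=\mathcal N(x).$$
By the Cayley–Hamilton theorem, $\pi\hat F=G\pi$. By (7), $x-q_x(G)v\in Y$, so $\pi\pi^-=I$.

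Equation (7) also gives $h(G)v\in Y$. The vector $a=(-\iota^-h(G)v,\ h\bmod\mu)$ therefore lies in $\ker\pi$. Conversely, suppose that $\pi(\xi,q)=0$. Applying $\mathcal N$ shows that $q=q_1h$ for some polynomial $q_1$. Then $(\xi,q)-q_1(\hat F)a$ lies in $\ker\pi$ and has a zero second component. It is zero because $\iota$ is injective. Thus $\ker\pi=\mathcal K(\hat F,a)$.

**Step 4: the similarity.** Apply Lemma 6 to $\hat F$ and $a$, which gives $F'$, $\phi'$ and $\psi'$. The maps $\pi$ and $\phi'$ are surjective and have the same kernel. Hence $W=\pi\psi'$ is invertible and satisfies $\pi=W\phi'$, and $W^{-1}=\phi'\pi^-$. Both maps are fast. Finally,
$$GW\phi'=G\pi=\pi\hat F=W\phi'\hat F=WF'\phi'.$$
Since $\phi'$ is surjective, $W^{-1}GW=F'$. ∎
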